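# Regular limits of port-Hamiltonian descriptor systems and their exact order of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian descriptor systems solve a Kalman–Yakubovich–Popov inequality, systems solving this inequality are passive, and passive systems are positive real. None of these implications can be reversed. We ask which of the differences survive arbitrarily small perturbations of the coefficients. Within the set of regular systems, and without controllability or observability assumptions, we determine the closures of all four classes. For every regular limit of port-Hamiltonian systems we then find the distance to the port-Hamiltonian systems whose Hamiltonian has upper bound $\alpha$ and lower bound $1/\beta$, relative to $\frac12\|Ex\|^2$. For large $\alpha,\beta$, and up to constants depending on the system, this distance is $\max\{\alpha^{-1/a},\beta^{-1/b},(\alpha\beta)^{-1/c}\}$ with three explicitly given integers $a,b,c$. This law fails if the approximating systems are only required to be passive.

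*Keywords:* port-Hamiltonian systems, descriptor systems, passivity, positive realness, non-minimal realizations, perturbation theory

*MSC 2020:* 34A09, 93C05, 93C73, 15A39

## 1 Introduction

Models obtained by coupling, discretization or identification often contain uncontrollable or unobservable states, and their coefficients are known only approximately. If such a model has no port-Hamiltonian (pH) representation, one would like to know whether a negligible change of the coefficients produces one, and how the resulting energy function is scaled. We study this for descriptor systems

$$\tfrac{d}{dt}Ex=Ax+Bu,\qquad y=Cx+Du, \tag{1}$$

with $E,A\in\mathbb K^{n\times n}$, $B,C^H\in\mathbb K^{n\times m}$, $D\in\mathbb K^{m\times m}$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$.

We write $\Sigma=(E,A,B,C,D)$, and $\|\Sigma\|$ is the largest spectral norm of the five matrices. All systems, including limits and approximations, are *regular*, i.e. $\det(sE-A)\not\equiv0$. Approximations have the same $n$, $m$ and $\mathbb K$ as the given system. The set of finite eigenvalues is $\sigma(E,A)$, the open right half-plane is $\mathbb C_+$, and the *dual system* is $(E^H,A^H,C^H,B^H,D^H)$.

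Cherifi, Gernandt and Hinsen [5] compared the following properties.

- **(pH)** There are matrices $J=-J^H$, $N=-N^H$ and $R,Q,G,P,S$ with $Q^HE=E^HQ\ge0$ and
$$\begin{bmatrix}A&B\\C&D\end{bmatrix}=\begin{bmatrix}(J-R)Q&G-P\\(G+P)^HQ&S+N\end{bmatrix},\qquad \begin{bmatrix}Q^HRQ&Q^HP\\P^HQ&S\end{bmatrix}\ge0.$$
The function $\frac12x^HQ^HEx$ is the *Hamiltonian*.

- **(KYP)** There is $Q$ with $Q^HE=E^HQ\ge0$ and
$$\mathcal W(Q):=\begin{bmatrix}-A^HQ-Q^HA&C^H-Q^HB\\C-B^HQ&D+D^H\end{bmatrix}\ge0.$$

- **(Pa)** There is a function $\mathcal S(x)=\frac12x^HQ^HEx$ such that all smooth solutions of (1) satisfy, for $T\ge0$,
$$0\le\mathcal S(x(T))\le\mathcal S(x(0))+\int_0^T\operatorname{Re}u^Hy\,dt.$$

- **(PR)** The transfer function $\mathcal T(s)=C(sE-A)^{-1}B+D$ has no pole in $\mathbb C_+$, and $\mathcal T(s)+\mathcal T(s)^H\ge0$ there.

They showed that (pH) $\Rightarrow$ (KYP) $\Rightarrow$ (Pa) $\Rightarrow$ (PR) and gave a counterexample to each converse. Some of these counterexamples are fragile. For instance, $(1,-1,1,0,0)$ is not pH, whereas $(1,-1,1,\varepsilon,0)$ is pH with $Q=\varepsilon$ for every $\varepsilon>0$. The obstruction disappears, but the Hamiltonian degenerates as $\varepsilon\to0$. This suggests three questions.

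- **(Q1)** Which systems are limits of systems with (pH), (KYP), (Pa) or (PR)?
- **(Q2)** How fast must the Hamiltonians of approximating pH systems degenerate?
- **(Q3)** Is the rate the same for approximations which only fulfill (KYP)?

The answer to (Q1) is given in Table 1. Exactly one obstruction survives at each step.

| $\Sigma$ is a limit of systems with | if and only if |
|---|---|
| (PR) | $\Sigma$ fulfills (PR) |
| (Pa) | in addition, $C(sE-A)^{-1}$ has no pole in $\mathbb C_+$ |
| (KYP) | in addition, $D+D^H\ge0$ |
| (pH) | in addition, $\sigma(E,A)\cap\mathbb C_+=\emptyset$ |

*Table 1: The closures of the four classes within the regular systems (Proposition 3.3).*

To make (Q2) precise, let $1\le\alpha<\infty$ and $1\le\beta\le\infty$. Denote by $\mathrm{pH}(\alpha,\beta)$ the set of systems $\tilde\Sigma$ which have a pH representation with

$$\beta^{-1}\tilde E^H\tilde E\le Q^H\tilde E\le\alpha\,\tilde E^H\tilde E. \tag{2}$$

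For $\tilde E=I$ this means $\beta^{-1}I\le Q\le\alpha I$. Let $d(\alpha,\beta)$ be the distance from $\Sigma$ to $\mathrm{pH}(\alpha,\beta)$. Our main result, Proposition 4.1, states that every regular limit $\Sigma$ of pH systems satisfies, for all large $\alpha$ and $\beta$,

$$d(\alpha,\beta)\asymp\delta(\alpha,\beta):=\max\big\{\alpha^{-1/a},\ \beta^{-1/b},\ (\alpha\beta)^{-1/c}\big\}. \tag{3}$$

Here $\asymp$ denotes two-sided bounds with constants depending on $\Sigma$, and $a,b,c$ are the nonnegative integers from Definition 2.4. A term in (3) is read as zero if its integer is zero or if it contains $\beta=\infty$. The index of $(E,A)$ is arbitrary. The lower bound allows perturbations of all five matrices, while the upper bound is achieved without changing $E$.

The answer to (Q3) is negative. For every $k$ there is a system with $d(\alpha,\infty)\asymp\alpha^{-1}$ which lies within $O(\alpha^{-k})$ of systems that solve (KYP) under the same bound (2).

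Section 2 reviews earlier work and introduces $a,b,c$. Sections 3, 4 and 5 answer (Q1), (Q2) and (Q3), respectively. One auxiliary lemma is proved in the appendix.

## 2 Literature review and auxiliary results

From [5, Proposition 2.1, Corollary 2.7] we use the chain of implications above and two further facts. The matrix $Q$ in (pH) solves (KYP), and every invertible solution of (KYP) is the matrix $Q$ of a pH representation. The following works are closest to our questions.

(i) Chu and Mehrmann [6, Theorem 13] prove that a completely controllable and completely observable positive real system is pH if and only if $D+D^H\ge0$. Our results concern what happens without these two assumptions.

(ii) For $E=I$, Hughes [11] characterizes passivity without minimality, and Beattie, Mehrmann and Xu [2] study non-minimal pH realizations. Both works concern exact solvability. Lemma 2.3(b) below is a discrete-time form of Hughes' condition on the coupling between autonomous and lossless trajectories.

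(iii) Gillis and Sharma [10] compute nearby pH systems. In [10, Section 4] the closure of the pH class is identified with the set obtained by admitting singular $Q$. In the space of coefficients the closure is larger, as the example in Section 1 shows. This does not change the infimum considered there.

(iv) Dronka [8] studies orbit closures of dissipative Hamiltonian pencils without ports. The passivity radius [1, 3] measures the opposite effect to ours, namely the perturbation needed to destroy passivity of a minimal system.

(v) Burke and Overton [4] show that stability strongly restricts the perturbations of a Jordan block on the stability boundary. Lemma 2.2 exploits the same phenomenon in the energy norm. Graded weights on triangular forms, which we use in Section 3, are familiar from quasi-symmetrizers [7].

We are not aware of earlier versions of Table 1 or of (3).

### 2.1 A restricted KYP inequality

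Let $\mathcal X:=\operatorname{ran}E$ and $\mathcal V_1:=\{(x,u)\mid Ax+Bu\in\mathcal X\}$. We use a variant of the restricted inequalities in [5].

- **(KYP₁)** There is an operator $X\ge0$ on $\mathcal X$ such that
$$\operatorname{Re}\,(Ex)^HX(Ax+Bu)\le\operatorname{Re}u^H(Cx+Du)\quad\text{for all }(x,u)\in\mathcal V_1.$$

A solution $X$ is *strict* if equality holds only for $(x,u)=0$. When necessary, $X$ is extended by zero to $\mathbb K^n$.

If $Q$ solves (KYP), then $Q^HE=E^HXE$ for a unique $X\ge0$ on $\mathcal X$. Writing $Ax+Bu=Ez$ shows that this $X$ solves (KYP₁). The bounds (2) then become $\beta^{-1}I\le X\le\alpha I$.

Smooth solutions of (1) take values in $\mathcal V_1$, so (KYP₁) implies (Pa). For systems of index at most one, $\mathcal V_1$ is the system space and the two properties are equivalent by [5, Corollary 2.7].

**Lemma 2.1.** *If $X$ is a strict solution of* (KYP₁) *and $D+D^H>0$, then $\Sigma$ has a pH representation with $Q^HE=E^HXE$.*

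*Proof.* The projection lemma [9, 13] states that, for Hermitian $\Psi$, the inequality $\Psi+U^HYV+V^HY^HU>0$ has a solution $Y$ if and only if $\Psi$ is positive definite on $\ker U$ and on $\ker V$.

Let $P_0$ be the orthogonal projector onto $\mathcal X^\perp$, and take $\Psi=\mathcal W(XE)$, $U=P_0[A,B]$ and $V=[I_n,0]$. Since $\ker U=\mathcal V_1$, the two conditions are our assumptions. Hence $Q=XE-P_0Y$ satisfies $\mathcal W(Q)>0$ and $Q^HE=E^HXE$. It is invertible because $A^HQ+Q^HA<0$. ∎

### 2.2 Discrete-time systems

We identify a block operator $\mathsf M=\begin{bmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{bmatrix}$ with the system

$$\xi_{k+1}=\mathsf A\xi_k+\mathsf Bv_k,\qquad w_k=\mathsf C\xi_k+\mathsf Dv_k.$$

If $\mathcal U\supseteq\operatorname{ran}\mathsf B$ is $\mathsf A$-invariant, then $\mathsf M_{\mathcal U}$ denotes the restriction to the state space $\mathcal U$. With $\|\xi\|_X^2:=\xi^HX\xi$, we call $X\ge0$ a *certificate* of $\mathsf M$ if

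$$\|\mathsf A\xi+\mathsf Bv\|_X^2+\|\mathsf C\xi+\mathsf Dv\|^2\le\|\xi\|_X^2+\|v\|^2\quad\text{for all }\xi,v. \tag{4}$$

If $X>0$, then $X^{-1}$ is a certificate of $\mathsf M^H$, because adjoints of contractions are contractions. Real systems are complexified when needed. This is harmless, since the real part of a certificate of a real system is again a certificate.

**Lemma 2.2.** *Let $\mathsf A$ have spectral radius at most one, and let $X\le\alpha I$ be a certificate of $\mathsf M$. Let $|\zeta|=1$, let $\Pi$ be a projector commuting with $\mathsf A$, and put $\tau:=2\operatorname{Re}\operatorname{tr}((I-\bar\zeta\mathsf A)\Pi)$. Then, for $j\ge1$,*

$$\|\mathsf C(\mathsf A-\zeta)^{j-1}\Pi\|^2\le\alpha\tau^j\|\Pi\|^2.$$

*If also $X\ge\beta^{-1}I$ with $\beta<\infty$, then*

$$\|(\mathsf A-\zeta)^{j-1}\Pi\mathsf B\|^2\le\beta\tau^j\|\Pi\|^2,\qquad\|(\mathsf A-\zeta)^j\Pi\|^2\le\alpha\beta\tau^j\|\Pi\|^2.$$

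*Proof.* The number $\tau$ is the sum of the nonnegative terms $2\operatorname{Re}(1-\bar\zeta\lambda)$ over the eigenvalues $\lambda$ of $\mathsf A$ on $\mathcal U:=\operatorname{ran}\Pi$. Therefore it does not increase when we pass to an invariant subspace or a quotient.

By (4), $\bar\zeta\mathsf A$ induces a contraction $Z$ on $\mathcal U/(\mathcal U\cap\ker X)$ with the inner product given by $X$. With adjoints taken in this inner product,

$$(I-Z)^*(I-Z)+(I-Z^*Z)=2I-Z-Z^*.$$

Both summands on the left are positive semidefinite, and the right-hand side has trace at most $\tau$. Hence both summands have norm at most $\tau$. For $\xi\in\mathcal U$ we obtain

$$\|(\mathsf A-\zeta)\xi\|_X^2\le\tau\|\xi\|_X^2,\qquad\|\mathsf C\xi\|^2\le\|\xi\|_X^2-\|\mathsf A\xi\|_X^2\le\tau\|\xi\|_X^2.$$

Iteration gives the first and third estimates. The second is the first one applied to $\mathsf M^H$, $X^{-1}$, $\Pi^H$ and $\bar\zeta$. ∎

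The next lemma is based on Willems' available storage [14]. Its proof is in Appendix A.

**Lemma 2.3.** *Let $\mathsf A$ have spectral radius less than one, and let the transfer function of $\mathsf M$ be contractive on the unit circle. Let $\mathcal R$ and $\mathcal N$ be the reachable and the unobservable subspace. Write $\mathcal O\xi+\Theta v$ for the output generated by the initial state $\xi$ and the input $v\in\ell^2$.*

*(a) A certificate exists if and only if $V(\xi):=\sup_v(\|\mathcal O\xi+\Theta v\|^2-\|v\|^2)$ is finite for all $\xi$. In that case there is one with kernel $\mathcal N$. Controllable systems have a certificate.*

*(b) If there is no certificate, then there are $\xi$ and $v$ such that $v$ and $\Theta v$ are finitely supported, $\|\Theta v\|=\|v\|$ and $\langle\Theta v,\mathcal O\xi\rangle=1$.*

*(c) If $\mathsf M^H$ has a certificate, then $\mathsf M_{\mathcal R}$ has a positive definite one. If both $\mathsf M$ and $\mathsf M^H$ have certificates, then $\mathsf M$ has a positive definite one.*

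### 2.3 The three exponents

We now consider systems with the following property.

- **(S)** $\Sigma$ fulfills (PR) and $\sigma(E,A)\cap\mathbb C_+=\emptyset$.

Terminating the ports with unit resistors leads to the pencil

$$\mathcal P(s):=\begin{bmatrix}sE-A&-B\\C&D+I\end{bmatrix},\qquad\mathcal P(s)^{-1}=:\begin{bmatrix}\Phi_{11}(s)&\Phi_{12}(s)\\\Phi_{21}(s)&\Phi_{22}(s)\end{bmatrix}.$$

Under (S) it is invertible on $\mathbb C_+$, since $\det\mathcal P(s)=\det(sE-A)\det(I+\mathcal T(s))$. For a rational matrix $F$, let $\operatorname{ord}F$ be the largest order of a pole of $F$ in $i\mathbb R\cup\{\infty\}$, and zero if there is no such pole.

**Definition 2.4.** Let $\Sigma$ fulfill (S), and put

$$a_0:=\operatorname{ord}\big((1-s)\Phi_{21}E\big),\qquad b_0:=\operatorname{ord}\big((1-s)E\Phi_{12}\big),$$

$$c:=\max\big\{0,\ \operatorname{ord}\big((1-s)^2E\Phi_{11}E\big)-1\big\}.$$

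Set $a:=0$ if $\Sigma$ fulfills (KYP₁), and $a:=\max\{1,a_0\}$ otherwise. Set $b:=0$ if the dual system fulfills (KYP₁), and $b:=\max\{1,b_0\}$ otherwise.

To work with these numbers, let $\mathcal E:=\operatorname{diag}(E,I_m)$ and introduce the Cayley transform

$$\mathsf M=\begin{bmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{bmatrix}:=2\mathcal E\mathcal P(1)^{-1}-I. \tag{5}$$

The range of $\mathsf M+I$ is $\mathcal X\times\mathbb K^m$, so $\mathsf M_{\mathcal X}$ is defined. With $f=Ax+Bu$ and $y=Cx+Du$ we have

$$\begin{bmatrix}\xi\\v\end{bmatrix}:=\mathcal P(1)\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}Ex-f\\u+y\end{bmatrix},\qquad\mathsf M\begin{bmatrix}\xi\\v\end{bmatrix}=\begin{bmatrix}Ex+f\\u-y\end{bmatrix}. \tag{6}$$

Thus $\mathcal P(1)$ maps $\mathcal V_1$ onto $\mathcal X\times\mathbb K^m$, and the slack in (4) equals $4\operatorname{Re}(u^Hy-(Ex)^HXf)$. Consequently, *the certificates of $\mathsf M_{\mathcal X}$ are exactly the solutions of* (KYP₁), and strict inequalities correspond to each other. This only requires $\mathcal P(1)$ to be invertible.

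**Lemma 2.5.** *Let $\Sigma$ fulfill* (S).

*(a) The spectral radius of $\mathsf A$ is at most one. Let $\Pi_\zeta$ be the spectral projector of $\mathsf A$ at $\zeta$. Then $a_0$, $b_0$ and $c$ are the smallest $j\ge0$ such that, respectively,*

$$\mathsf C(\mathsf A-\zeta)^j\Pi_\zeta E=0,\qquad(\mathsf A-\zeta)^j\Pi_\zeta\mathsf B=0,\qquad(\mathsf A-\zeta)^{j+1}\Pi_\zeta E=0$$

*for all eigenvalues $\zeta$ with $|\zeta|=1$.*

*(b) Split $\mathcal X=\mathcal X_s\oplus\mathcal X_u$ according to the eigenvalues inside and on the unit circle, and split $\mathsf A,\mathsf B,\mathsf C$ accordingly. Then $\mathsf C_u\mathsf A_u^k\mathsf B_u=0$ for all $k\ge0$, and Lemma 2.3 applies to $\mathsf M_s:=\begin{bmatrix}\mathsf A_s&\mathsf B_s\\\mathsf C_s&\mathsf D\end{bmatrix}$ and to $\mathsf M_s^H$.*

*(c) Let $a_s=0$ if $\mathsf M_s$ has a certificate and $a_s=1$ otherwise. Define $b_s$ likewise for $\mathsf M_s^H$. Then $a=\max\{a_0,a_s\}$ and $b=\max\{b_0,b_s\}$.*

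*Proof.* Let $\lambda=\frac{1+s}{1-s}$ and $\eta=(\lambda-\mathsf A)\xi-\mathsf Bv$. By (6),

$$\mathcal P(s)\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}\frac{1-s}2\eta\\v\end{bmatrix},\qquad\xi=(1-s)Ex+\tfrac{1-s}2\eta,\qquad\mathsf C\xi+\mathsf Dv=2u-v.$$

Hence $\lambda-\mathsf A$ is invertible for $|\lambda|>1$, and

$$\begin{aligned}
(\lambda-\mathsf A)^{-1}&=\tfrac{(1-s)^2}2E\Phi_{11}+\tfrac{1-s}2I,\\
(\lambda-\mathsf A)^{-1}\mathsf B&=(1-s)E\Phi_{12},\\
\mathsf C(\lambda-\mathsf A)^{-1}&=(1-s)\Phi_{21},\\
\mathsf D+\mathsf C(\lambda-\mathsf A)^{-1}\mathsf B&=(I-\mathcal T)(I+\mathcal T)^{-1}.
\end{aligned}$$

The principal part of $(\lambda-\mathsf A)^{-1}$ at $\zeta$ is $\sum_{j\ge0}(\lambda-\zeta)^{-j-1}(\mathsf A-\zeta)^j\Pi_\zeta$. Since $\mathcal X$ is $\mathsf A$-invariant, each identity in (a) persists when $j$ increases. Comparing pole orders proves (a).

By (PR), the transfer function of $\mathsf M$ is contractive for $|\lambda|>1$. It therefore has no pole on the unit circle, which proves (b).

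If $\mathsf M_{\mathcal X}$ has a certificate, then Lemma 2.2 with $\tau=0$ gives $\mathsf C_u=0$, i.e. $a_0=0$. In this case $\mathsf M_s$ and $\mathsf M_{\mathcal X}$ produce the same outputs, so $a_s=0$ by Lemma 2.3(a). Conversely, if $a_0=a_s=0$, then a certificate of $\mathsf M_s$, extended by zero on $\mathcal X_u$, is one of $\mathsf M_{\mathcal X}$. This proves the formula for $a$.

For $b$, take a full rank factorization $E=E_lE_r$. In the basis $E_l$, the operator $\mathsf M_{\mathcal X}$ has the matrix

$$2\operatorname{diag}(E_r,I)\,\mathcal P(1)^{-1}\operatorname{diag}(E_l,I)-I.$$

For the dual system and the basis $E_r^H$ one obtains the conjugate transpose of this matrix, up to the state transformation $\xi\mapsto-\xi$. Thus $b=0$ if and only if $(\mathsf M_{\mathcal X})^H$ has a certificate, and the preceding argument applies to this adjoint. ∎

## 3 When is a system a limit of pH systems?

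We will decompose a system with (S) into passive parts which drive each other in one direction only. If each driving part is given a much larger energy scale than the parts it drives, then a small reaction term restores the power balance. The following lemma supplies this term. The sign matrix in its proof is a known device for Cayley transforms, see [12].

**Lemma 3.1.** *Let $M=[M_{ij}]$ be a block matrix over $\mathbb K$ whose diagonal blocks are square contractions. There are $K\ge1$ and $\varepsilon_0\in(0,1)$, depending only on $M$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\Omega=\operatorname{diag}(\omega_iI)>0$ satisfy*

$$\omega_i\le\varepsilon\omega_j\quad\text{whenever }i\ne j\text{ and }M_{ij}\ne0. \tag{7}$$

*Then there is $\tilde M$ over $\mathbb K$ with $\|\tilde M-M\|\le K\varepsilon$ and $\tilde M^H\Omega\tilde M<\Omega$.*

*Proof.* The mean of $\det(I+\Lambda M)$ over all diagonal matrices $\Lambda$ with entries $\pm1$ equals one. Fix $\Lambda$ for which this determinant is nonzero, and put

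$$F:=2(I+\Lambda M)^{-1}-I=F_0+F_1,$$

where $F_0$ is the block diagonal part.

The matrices with property (7) form a unital algebra, on which taking the block diagonal part is multiplicative. Hence $F$ has property (7), and $F_0$ is the Cayley transform of a contraction. In particular, $F_0+F_0^H\ge0$. Set

$$\tilde F:=F-\Omega^{-1}F_1^H\Omega+\varepsilon I.$$

Then $\tilde F-F=O(\varepsilon)$ by (7), and

$$\Omega\tilde F+\tilde F^H\Omega=\Omega(F_0+F_0^H)+2\varepsilon\Omega>0.$$

Since $I+F$ is invertible and $\Lambda\Omega\Lambda=\Omega$, the matrix $\tilde M:=\Lambda(I-\tilde F)(I+\tilde F)^{-1}$ has the required properties. ∎

**Proposition 3.2.** *Let $\Sigma$ fulfill* (S). *There are $K\ge1$ and $\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\alpha,\beta<\infty$ satisfy*

$$\alpha\ge\varepsilon^{-a},\qquad\beta\ge\varepsilon^{-b},\qquad\alpha\beta\ge\varepsilon^{-c}. \tag{8}$$

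*Then there is a system $\tilde\Sigma$ with $\tilde E=E$ and $\|\tilde\Sigma-\Sigma\|\le K\varepsilon$ for which* (KYP₁) *has a strict solution with $(K\beta)^{-1}I\le X\le K\alpha I$. If $D+D^H\ge0$, then $\tilde\Sigma$ can be chosen in $\mathrm{pH}(K\alpha,K\beta)$.*

*Proof.* We split $\mathcal X\times\mathbb K^m$ into blocks which do not depend on $\varepsilon,\alpha,\beta$, and we assign weights to them.

*Step 1: The part $\mathcal X_s$.* Let $\mathcal R$ and $\mathcal N$ be the reachable and the unobservable subspace of $\mathsf M_s$, and define

$$\mathcal Y:=\begin{cases}\mathcal X_s,&a_s=0,\\\mathcal R,&a_s=1,\end{cases}\qquad\mathcal L:=\begin{cases}\{0\},&b_s=0,\\\mathcal Y\cap\mathcal N,&b_s=1.\end{cases}$$

Both spaces are $\mathsf A_s$-invariant, $\operatorname{ran}\mathsf B_s\subseteq\mathcal Y$ and $\mathcal L\subseteq\ker\mathsf C_s$. The system induced on $\mathcal Y/\mathcal L$ has a positive definite certificate. This follows from Lemma 2.3(c) if $b_s=0$, and from Lemma 2.3(a), applied on $\mathcal Y$, if $b_s=1$.

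Write $\mathcal Y=\mathcal L\oplus\mathcal Y_0$ and $\mathcal X_s=\mathcal Y\oplus\mathcal Y_1$. Give the blocks $\mathcal L$, $\mathcal Y_0\times\mathbb K^m$ and $\mathcal Y_1$ the weights $\varepsilon$, $1$ and $\varepsilon^{-1}$, respectively. We have $\mathcal L\ne\{0\}$ only if $b\ge1$, and $\mathcal Y_1\ne\{0\}$ only if $a\ge1$. So the weights which occur lie in $[\beta^{-1},\alpha]$.

*Step 2: The part $\mathcal X_u$.* Let $\mathsf N$ be the nilpotent part of $\mathsf A_u$, which is a polynomial in $\mathsf A_u$ over $\mathbb K$. Let $\mathcal R_u$ be the reachable subspace of $(\mathsf A_u,\mathsf B_u)$. Lemma 2.5 gives

$$\mathsf C_u\mathsf N^a=0,\qquad\mathsf N^b\mathcal R_u=\{0\},\qquad\mathsf N^{c+1}=0,\qquad\mathcal R_u\subseteq\ker\mathsf C_u.$$

Put $\ell:=\max\{a+b,c\}$ and

$$\mathcal F_j:=\mathsf N^{\ell+1-j}\mathcal X_u+\mathsf N^{\max\{b-j,0\}}\mathcal R_u,\qquad j=0,\dots,\ell+1.$$

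These $\mathsf A_u$-invariant spaces increase from $\{0\}$ to $\mathcal X_u$, and

$$\mathsf N\mathcal F_{j+1}\subseteq\mathcal F_j,\qquad\operatorname{ran}\mathsf B_u\subseteq\mathcal F_b,\qquad\mathcal F_{\ell+1-a}\subseteq\ker\mathsf C_u. \tag{9}$$

For $j=0,\dots,\ell$ write $\mathcal F_{j+1}=\mathcal F_j\oplus\mathcal G_j$. Give $\mathcal G_j$ the weight $h\varepsilon^{-j}$, where $h:=\max\{\beta^{-1},\varepsilon^{\ell-a}\}$. From (8) we get $\alpha\beta\ge\varepsilon^{-\ell}$, and therefore

$$\beta^{-1}\le h\le\varepsilon^b,\qquad\varepsilon^{-a}\le h\varepsilon^{-\ell}\le\alpha.$$

Thus these weights also lie in $[\beta^{-1},\alpha]$. By (9), $\mathsf B_u$ maps into blocks of weight at most $\varepsilon$, and $\mathsf C_u$ is nonzero only on blocks of weight at least $\varepsilon^{-1}$.

*Step 3: The perturbation.* By Steps 1 and 2, $\mathsf M_{\mathcal X}$ satisfies (7). Its diagonal blocks are of three types. Those on $\mathcal L$ and $\mathcal Y_1$ have spectral radius less than one. Those on the spaces $\mathcal G_j$ are semisimple with unimodular eigenvalues. The remaining one is the system on $\mathcal Y/\mathcal L$. Hence all diagonal blocks are contractions in a suitable fixed basis of $\mathcal X$, the basis of $\mathbb K^m$ being unchanged.

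Lemma 3.1 yields $\Delta=O(\varepsilon)$ such that $\mathsf M_{\mathcal X}+\Delta$ satisfies (4) strictly, with $(K\beta)^{-1}I\le X\le K\alpha I$ in the original basis. Extend $\Delta$ by zero on the orthogonal complement of $\mathcal X\times\mathbb K^m$. With the pseudo-inverse $\mathcal E^\dagger$, define for small $\varepsilon$

$$\begin{bmatrix}E-\tilde A&-\tilde B\\\tilde C&\tilde D+I\end{bmatrix}:=\Big(\mathcal P(1)^{-1}+\tfrac12\mathcal E^\dagger\Delta\Big)^{-1}.$$

Then $\tilde\Sigma-\Sigma=O(\varepsilon)$, and the transform (5) of $\tilde\Sigma$ is $\mathsf M+\Delta$. So $X$ solves (KYP₁) strictly for $\tilde\Sigma$. The new pencil is regular, because $\tilde Ax=Ex$ with $x\ne0$ would give $\|Ex\|_X^2<0$.

Finally, let $D+D^H\ge0$. Adding a sufficiently large fixed multiple of $\varepsilon I$ to $\tilde D$ makes $\tilde D+\tilde D^H$ positive definite and preserves strictness. Lemma 2.1 completes the proof. ∎

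We can now answer (Q1).

**Proposition 3.3.** *Let $\Sigma$ be a regular system.*

*(a) It is a limit of systems with* (PR) *if and only if it fulfills* (PR).

*(b) It is a limit of systems with* (Pa) *if and only if it fulfills* (PR) *and $C(sE-A)^{-1}$ has no pole in $\mathbb C_+$.*

*(c) It is a limit of systems with* (KYP) *if and only if the conditions in (b) hold and $D+D^H\ge0$.*

*(d) It is a limit of systems with* (pH) *if and only if it fulfills* (S) *and $D+D^H\ge0$.*

*Proof.* All four properties are invariant under equivalence of the pencil. By the Weierstraß form, any regular system can be written over $\mathbb K$ with

$$sE-A=\operatorname{diag}(sE_--A_-,\ sI-A_+),\qquad B=\begin{bmatrix}B_-\\B_+\end{bmatrix},\qquad C=[C_-,C_+],$$

where $A_+$ carries exactly the eigenvalues in $\mathbb C_+$. The pole condition in (b) means $C_+=0$.

*Step 1:* (Pa) *implies $C_+=0$.* The solution $x(t)=(0,e^{A_+t}z)$ with zero input tends to zero as $t\to-\infty$. The dissipation inequality therefore gives $\mathcal S(x(0))=0$.

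Let $u$ be smooth with compact support in $(0,1)$, and let $x_u$ be the solution with $x_u(0)=0$ and output $y_u$. Applying (Pa) to $x+\theta x_u$ gives

$$0\le\theta\int_0^1\operatorname{Re}u^HC_+e^{A_+t}z\,dt+\theta^2\int_0^1\operatorname{Re}u^Hy_u\,dt\qquad\text{for all }\theta\in\mathbb R.$$

The first integral must vanish for all $u$ and $z$, so $C_+=0$.

*Step 2:* (pH) *implies* (S). This is known, cf. [6, Proposition 1], and the argument is short. Let $Ax=\lambda Ex$ with $\lambda\in\mathbb C_+$. Then

$$0\le-x^H(A^HQ+Q^HA)x=-2\operatorname{Re}\lambda\;x^HQ^HEx\le0.$$

Both semidefinite forms vanish at $x$. Hence $E^HQx=Q^HEx=0$ and $A^HQx=-Q^HAx=0$. Regularity gives $Qx=0$. Then $Ax=(J-R)Qx=0$ and $Ex=0$, so $x=0$.

*Step 3: Necessity.* If $\Sigma_k\to\Sigma$, then the resolvents converge uniformly on compact sets which avoid $\sigma(E,A)$. Let $F$ be one of $\mathcal T$, $C(sE-A)^{-1}$ and $(sE-A)^{-1}$, and suppose that the corresponding functions $F_k$ have no pole in $\mathbb C_+$. On a small circle around any $\lambda\in\mathbb C_+$ we have

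$$\oint(s-\lambda)^jF(s)\,ds=\lim_{k\to\infty}\oint(s-\lambda)^jF_k(s)\,ds=0,\qquad j\ge0.$$

So $F$ has no pole in $\mathbb C_+$. The inequalities $\mathcal T+\mathcal T^H\ge0$ and $D+D^H\ge0$ also pass to the limit. Together with Steps 1 and 2 this proves (a) and the necessity in (b)–(d).

*Step 4: Sufficiency.* For (d) this is Proposition 3.2. In (b) and (c), the system $(E_-,A_-,B_-,C_-,D)$ has the transfer function $\mathcal T$ and fulfills (S). By Proposition 3.2 it is a limit of passive systems, and of pH systems if $D+D^H\ge0$. Reattach the unobserved part $(I,A_+,B_+)$ to these approximations and extend $Q$ by a zero block. This preserves (Pa) and (KYP). ∎

**Example 3.4.** The four closures are distinct. The system $(1,1,0,1,1)$ from [5, Example 2.5] fulfills (PR) but is not a limit of passive systems. The system $(0,-1,1,1,-1)$ has output zero and is passive, but it is not a limit of systems with (KYP). The system $(1,1,0,0,1)$ solves (KYP) with $Q=0$ but is not a limit of pH systems.

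In contrast, the counterexamples $(1,-1,1,0,0)$ and $(0,1,0,1,0)$ from [5, Examples 2.2 and 2.3] are both limits of pH systems.

## 4 How fast must the Hamiltonian degenerate?

The next result shows that the construction in Section 3 is optimal for every system to which it applies, even if the rank of $E$ is allowed to change.

**Proposition 4.1.** *Let $\Sigma$ be regular with* (S) *and $D+D^H\ge0$, and let $\delta$ be given by* (3). *There is $K\ge1$, depending on $\Sigma$, such that*

$$K^{-1}\delta(\alpha,\beta)\le d(\alpha,\beta)\le K\delta(\alpha,\beta)\qquad\text{for all }\alpha\in[K,\infty),\ \beta\in[K,\infty].$$

*The lower bound holds for all $\alpha,\beta\ge1$. The upper bound remains true if only systems with $\tilde E=E$ are admitted.*

*Proof.* *Step 1: The upper bound.* Let $K_0$ and $\varepsilon_0$ be the constants from Proposition 3.2. For large finite $\alpha,\beta$ we have $\alpha,\beta\ge K_0$ and $K_0^2\delta<\varepsilon_0$. Every $\varepsilon\in(K_0^2\delta,\varepsilon_0]$ then satisfies (8) with $\alpha/K_0$ and $\beta/K_0$ in place of $\alpha$ and $\beta$. Hence $d(\alpha,\beta)\le K_0^3\delta(\alpha,\beta)$. The case $\beta=\infty$ follows from $d(\alpha,\infty)\le d(\alpha,\beta)$ by letting $\beta\to\infty$.

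*Step 2: Eigenvalues on the unit circle.* Let $\tilde\Sigma\in\mathrm{pH}(\alpha,\beta)$ and $\varepsilon:=\|\tilde\Sigma-\Sigma\|$. We have to show $\delta=O(\varepsilon)$, where all constants depend only on $\Sigma$. Since $\delta\le1$, we may assume that $\varepsilon$ is small.

By Proposition 3.3, $\tilde\Sigma$ fulfills (S). Thus its transform (5) satisfies $\tilde{\mathsf M}=\mathsf M+O(\varepsilon)$, and $\tilde{\mathsf A}$ has spectral radius at most one. On $\tilde{\mathcal X}:=\operatorname{ran}\tilde E$ there is a certificate with $\beta^{-1}I\le X\le\alpha I$.

Let $\zeta$ be a unimodular eigenvalue of $\mathsf A$. Let $\tilde\Pi$ be the Riesz projector of $\tilde{\mathsf A}$ for a small fixed circle around $\zeta$, so that $\tilde\Pi=\Pi_\zeta+O(\varepsilon)$. As $(I-\bar\zeta\mathsf A)\Pi_\zeta$ is nilpotent,

$$2\operatorname{Re}\operatorname{tr}\big((I-\bar\zeta\tilde{\mathsf A})\tilde\Pi\big)=O(\varepsilon).$$

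The space $\tilde{\mathcal X}$ is invariant under $\tilde{\mathsf A}$ and $\tilde\Pi$, and restriction to it does not increase this number. It also contains the ranges of $\tilde E$ and $\tilde{\mathsf B}$. Lemma 2.2, applied on $\tilde{\mathcal X}$, therefore yields

$$\begin{aligned}
\|\tilde{\mathsf C}(\tilde{\mathsf A}-\zeta)^{a_0-1}\tilde\Pi\tilde E\|^2&=O(\alpha\varepsilon^{a_0})&&\text{if }a_0\ge1,\\
\|(\tilde{\mathsf A}-\zeta)^{b_0-1}\tilde\Pi\tilde{\mathsf B}\|^2&=O(\beta\varepsilon^{b_0})&&\text{if }b_0\ge1,\ \beta<\infty,\\
\|(\tilde{\mathsf A}-\zeta)^{c}\tilde\Pi\tilde E\|^2&=O(\alpha\beta\varepsilon^{c})&&\text{if }c\ge1,\ \beta<\infty.
\end{aligned}$$

By Lemma 2.5(a), in each line there is a $\zeta$ for which the unperturbed matrix on the left is nonzero. For small $\varepsilon$ the left-hand side is then bounded away from zero. So the corresponding term of $\delta$ is $O(\varepsilon)$. Only the cases $(a_0,a_s)=(0,1)$ and $(b_0,b_s)=(0,1)$ remain.

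*Step 3: Lossless inputs.* Let $a_0=0$ and $a_s=1$, so that $\mathsf C_u=0$. Apply Lemma 2.3(b) to $\mathsf M_s$. This gives $\xi=Ex$ and an input $v$ such that $v$ and $\Theta v$ vanish after some time $k_0$.

Start the perturbed system at $\tilde Ex$ with the input $tv$, where $t>0$. Up to time $k_0$ its output is

$$\tilde w=(\mathcal O\xi+O(\varepsilon))+t(\Theta v+O(\varepsilon)).$$

Sum (4), and use $\|\Theta v\|=\|v\|$ and $\langle\Theta v,\mathcal O\xi\rangle=1$. For small $\varepsilon$ and fixed constants $K_1,K_2$ we get

$$K_1\alpha\ge\|\tilde Ex\|_X^2\ge\sum_{k=0}^{k_0}\big(\|\tilde w_k\|^2-t^2\|v_k\|^2\big)\ge t-K_2\varepsilon t^2.$$

The choice $t=2K_1\alpha$ gives $\alpha^{-1}\le4K_1K_2\varepsilon$.

Now let $b_0=0$, $b_s=1$ and $\beta<\infty$. Since $\mathsf B_u=0$, Lemma 2.3(b) provides $\xi\in\mathcal X$ and $v$ with the same properties for $(\mathsf M_{\mathcal X})^H$. The system $(\tilde{\mathsf M}_{\tilde{\mathcal X}})^H$ has the certificate $X^{-1}\le\beta I$. Start it at the orthogonal projection of $\xi$ onto $\tilde{\mathcal X}$. Its free output is $(\tilde{\mathsf A}^k\tilde{\mathsf B})^H\xi$, and its Markov parameters are $\tilde{\mathsf D}^H$ and $(\tilde{\mathsf C}\tilde{\mathsf A}^k\tilde{\mathsf B})^H$. On a fixed time interval these differ by $O(\varepsilon)$ from the unperturbed ones. The same estimate gives $\beta^{-1}=O(\varepsilon)$. ∎

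Let $\kappa(\varepsilon)$ be the infimum of $\alpha\beta$ over all $\alpha,\beta\ge1$ for which $\mathrm{pH}(\alpha,\beta)$ contains a system within distance $\varepsilon$ of $\Sigma$. For an approximation with $\tilde E=I$, the smallest such product is the condition number of $\operatorname{diag}(Q,I_m)$.

**Corollary 4.2.** *Under the assumptions of Proposition 4.1,*

$$\kappa(\varepsilon)\asymp\varepsilon^{-\ell}\quad\text{as }\varepsilon\to0,\qquad\text{where }\ell=\max\{a+b,c\}\le\operatorname{rk}E.$$

*In particular, $\kappa(\varepsilon)$ is either bounded or grows at least like $1/\varepsilon$.*

*Proof.* The lower bound in Proposition 4.1 gives $\alpha\ge(K\varepsilon)^{-a}$, $\beta\ge(K\varepsilon)^{-b}$ and $\alpha\beta\ge(K\varepsilon)^{-c}$. For the upper bound, use Proposition 3.2 with $\alpha=\varepsilon^{-a}$ and $\beta=\varepsilon^{a-\ell}$.

In the notation of its proof, $c\le\dim\mathcal X_u$, $b_0\le\dim\mathcal R_u$ and $a_0\le\dim(\mathcal X_u/\mathcal R_u)$. Moreover, $a_s=1$ implies $\mathcal R\ne\mathcal X_s$ by Lemma 2.3(a). Also, $b_s=1$ implies $\mathcal R\ne\{0\}$, since otherwise zero is a certificate of $\mathsf M_s^H$. Hence $a+b\le a_0+b_0+a_s+b_s\le\dim\mathcal X$. ∎

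Below, $N_n$ is the upper triangular nilpotent Jordan block of size $n$. The unit vectors are $e_1,\dots,e_n$, and $e_0=e_{n+1}=0$.

**Example 4.3.** Let $p,q\ge0$ with $p+q\le n$, and consider

$$\Sigma=(I_n,\ N_n,\ e_q,\ e_{n+1-p}^\top,\ 1).$$

Then $\mathcal T=1$. With $Y=(sI-N_n)^{-1}$ we have

$$\Phi_{21}=-\tfrac12CY,\qquad\Phi_{12}=\tfrac12YB,\qquad\Phi_{11}=Y-\tfrac12YBCY.$$

The pole orders at zero are $p$, $q$ and $n$, and $(a,b,c)=(p,q,n-1)$. So the exponents are not determined by the transfer function, and the bound $\ell\le\operatorname{rk}E$ is attained for $p+q=n$.

**Example 4.4.** The system $(N_\nu,I_\nu,0,0,1)$ with $\nu\ge2$ has index $\nu$. Here $\Phi_{11}=-\sum_ks^kN_\nu^k$ and $(a,b,c)=(0,0,\nu-2)$. Thus limits of pH systems can have any index. In this example each unit of the index beyond two costs one factor $1/\varepsilon$ in $\kappa(\varepsilon)$.

**Example 4.5.** The system $(1,-1,1,0,0)$ is passive, its dual is not, and $(a,b,c)=(0,1,0)$. Hence the approximation with $Q=\varepsilon$ from Section 1 has the optimal order.

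The system $(0,1,0,1,0)$ has $a=b=c=0$, although it is not pH. The reason is that (2) bounds the Hamiltonian but, for singular $E$, not the whole matrix $Q$. Indeed, $(0,1,0,1,\varepsilon)$ is pH with $Q=-1/(4\varepsilon)$ and Hamiltonian zero.

## 5 Does the same rate hold for (KYP)?

In the proof of the lower bound, the pH structure ensured that $\tilde\Sigma$ has no eigenvalue in $\mathbb C_+$. A system with (KYP) may have such eigenvalues if they are unobservable. They allow the observable eigenvalues to move much further to the left, and this changes the rate.

**Proposition 5.1.** *Let $k\ge2$, $n=2k$ and $\Sigma=(I_n,N_n,0,e_n^\top,1)$. Then $d(\alpha,\infty)\asymp\alpha^{-1}$ as $\alpha\to\infty$. However, within distance $O(\alpha^{-k})$ of $\Sigma$ there are systems with $\tilde E=I_n$ which solve* (KYP) *with $0\le Q\le\alpha I$.*

*Proof.* Example 4.3 gives $a=1$, so the first claim follows from Proposition 4.1.

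The matrix $A_1:=N_n-(-1)^ke_ne_1^\top$ has the characteristic polynomial $\lambda^{2k}+(-1)^k$. It has $k$ simple eigenvalues in each open half-plane, with eigenvectors $(1,\lambda,\dots,\lambda^{n-1})^\top$. By polynomial interpolation there is a real row

$$C_1=[\gamma_1,\dots,\gamma_k,0,\dots,0,1]$$

which annihilates the eigenvectors with $\lambda\in\mathbb C_+$. Hence $Q_1:=\int_0^\infty e^{A_1^\top t}C_1^\top C_1e^{A_1t}\,dt$ converges, and $A_1^\top Q_1+Q_1A_1=-C_1^\top C_1$.

For $0<\rho\le1$ let $Z=\operatorname{diag}(\rho^{n-1},\dots,\rho,1)$ and

$$\tilde A:=\rho Z^{-1}A_1Z=N_n+O(\rho^{2k}),\qquad\tilde C:=C_1Z=e_n^\top+O(\rho^k),\qquad Q:=\rho^{-1}ZQ_1Z.$$

For the system $(I_n,\tilde A,0,\tilde C,1)$ we obtain

$$\mathcal W(Q)=\begin{bmatrix}\tilde C^\top\tilde C&\tilde C^\top\\\tilde C&2\end{bmatrix}\ge0,\qquad0\le Q\le\rho^{-1}\|Q_1\|I.$$

It remains to choose $\rho=\|Q_1\|/\alpha$. ∎

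## 6 Conclusion

Among regular descriptor systems, three differences between (PR), (Pa), (KYP) and (pH) survive small perturbations. They are observable eigenvalues in $\mathbb C_+$, a feedthrough with $D+D^H\not\ge0$, and unobservable eigenvalues in $\mathbb C_+$. All other obstructions can be removed by arbitrarily small changes of $A,B,C,D$. Three integers determine, up to constants depending on the system, the bounds on the Hamiltonian which this requires.

Several questions remain open. We have not treated limits with a singular pencil, or bounds on the whole matrix $Q$ when $E$ is singular. Proposition 5.1 shows that approximations with (KYP) follow a different law, but it does not determine that law.

## A Proof of Lemma 2.3

We work over $\mathbb C$ and identify $\ell^2$ with the Hardy space $H^2$ of the unit disc. Then $(\mathcal O\xi)(z)=\mathsf C(I-z\mathsf A)^{-1}\xi$, and $\Theta$ is multiplication by $\Theta(z)=\mathsf D+z\mathsf C(I-z\mathsf A)^{-1}\mathsf B$. Put

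$$q(v):=\|v\|^2-\|\Theta v\|^2\ge0,\qquad\varphi_\xi(v):=\langle\Theta v,\mathcal O\xi\rangle.$$

**(a)** We have

$$V(\xi)=\|\mathcal O\xi\|^2+\sup_v\big(2\operatorname{Re}\varphi_\xi(v)-q(v)\big).$$

The supremum is finite if and only if $\varphi_\xi$ is bounded with respect to the Hilbert seminorm $q^{1/2}$. It then equals the squared dual norm of $\varphi_\xi$. So if $V$ is finite everywhere, it is a nonnegative Hermitian form with kernel $\ker\mathcal O=\mathcal N$.

Splitting off the first time step gives, also for infinite values,

$$V(\xi)\ge\|\mathsf C\xi+\mathsf Dv_0\|^2-\|v_0\|^2+V(\mathsf A\xi+\mathsf Bv_0).$$

Hence a finite $V$ defines a certificate. Since $V(0)=0$, the same inequality shows that $V$ is finite on $\mathcal R$. Conversely, if $X$ is a certificate, then summation of (4) gives $V(\xi)\le\|\xi\|_X^2$. This argument allows any number of outputs.

**(b)** Let $p(z)=\det(I-z\mathsf A)$, which has no zero in the closed disc. On the unit circle, $\Psi:=|p|^2(I-\Theta(z)^H\Theta(z))\ge0$ is a matrix of Laurent polynomials. By the Smith form there is a unimodular polynomial matrix $U$ with $\Psi U=[\,*\,,0]$, where the first block has full column rank over the rational functions. Since $\Psi$ is Hermitian on the circle, we have there

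$$U^H\Psi U=\operatorname{diag}(\Psi_1,0),\qquad\Psi_1\ge0,\qquad\det\Psi_1\not\equiv0.$$

Either block may be void. By the Fejér–Riesz theorem, $\det\Psi_1=|r|^2$ for a polynomial $r$ without zeros in the open disc. As $\Psi_1$ is bounded, $\Psi_1\ge\gamma|r|^2I$ for some $\gamma>0$.

Every $v\in H^2$ has the form $v=pU(g_1,g_2)$ with $g_1,g_2\in H^2$, and then $q(v)\ge\gamma\|rg_1\|^2$. By the residue theorem,

$$\varphi_\xi(v)=\frac1{2\pi i}\oint_{|z|=1}\xi^H(z-\mathsf A^H)^{-1}\mathsf C^H\Theta(z)v(z)\,dz$$

is a finite linear combination of values and derivatives of $v$ at points of the open disc. Since $r$ does not vanish there, $\varphi_\xi(pU(g_1,0))$ is such a combination for $rg_1$. It is therefore bounded by a multiple of $\|rg_1\|$, and hence of $q(v)^{1/2}$.

Suppose that $\varphi_\xi(pU(0,g_2))=0$ for all $\xi$ and all polynomials $g_2$. By density this holds for all $g_2\in H^2$, and (a) yields a certificate. So if there is no certificate, then $\varphi_\xi(v)\ne0$ for some $\xi$ and some $v=pU(0,g_2)$ with polynomial $g_2$. Both $v$ and $\Theta v$ are polynomials, and $q(v)=0$. Scaling $\xi$ gives $\varphi_\xi(v)=1$.

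**(c)** Write states as $(\xi',\xi'')\in\mathcal R\oplus\mathcal R^\perp$. The unobservable subspace of $\mathsf M^H$ is $\mathcal R^\perp$. By (a), $\mathsf M^H$ has a certificate $\operatorname{diag}(Y,0)$ with $Y>0$. Then $Y$ is a certificate of $(\mathsf M_{\mathcal R})^H$, and $Y^{-1}$ is one of $\mathsf M_{\mathcal R}$. This proves the first claim.

Write the slack in (4), for $\mathsf M_{\mathcal R}$ and $Y^{-1}$, as $2\|\mathsf C'\xi'+\mathsf D'v\|^2$. Enlarge $\mathsf M$ by the two outputs

$$w'=\mathsf C'\xi'+\mathsf D'v,\qquad w''=\xi''.$$

For zero initial state we have $w''=0$, and summation of the slack gives $2\|w'\|^2=q(v)$. Thus the enlarged system has the form $q/2$ in place of $q$. Its functional differs from $\varphi_\xi$ by a term bounded by a multiple of $q(v)^{1/2}$. If $\mathsf M$ has a certificate, then by the proof of (a) so does the enlarged system.

The enlarged system is observable. Indeed, if all its outputs vanish for $v=0$, then the state lies in $\mathcal R$ and its $Y^{-1}$-norm is constant in time. Since the state tends to zero, it is zero. By (a), the enlarged system has a positive definite certificate, and this is also a certificate of $\mathsf M$. ∎
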